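# An elementary proof of the global optimality conditions for low rank SDP relaxations of the max cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite programming (SDP) relaxation of max cut in the factored form $X=VV^T$. Grippo, Palagi and Piccialli showed that a feasible factor $V$ solves the relaxation exactly when it is stationary and the Hessian of the Lagrangian is positive semidefinite. Equivalently, $V$ is stationary and satisfies the second order conditions once a zero column is appended. We prove these equivalences, for every symmetric cost matrix and every number of columns, by expanding the objective at one explicit feasible point. The proof uses no duality theorem, no multiplier rule and no differential geometry. As a complement, we show that a polynomial penalty function, with weight above an explicit threshold, has the same minimizers as the factored problem, and that gradient descent from a feasible point accumulates only at stationary points of that problem.

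**Keywords:** semidefinite programming - max cut problem - low rank factorization - global optimality conditions - exact penalty functions

## 1 Introduction

The standard semidefinite relaxation of the max cut problem [4] is

$$
\min\ \operatorname{trace}(QX)\qquad\text{s.t.}\quad \operatorname{diag}(X)=e,\quad X\succeq0, \tag{SDP}
$$

where $Q$ is a real symmetric $n\times n$ matrix. Burer and Monteiro [2] proposed solving such problems through the substitution $X=VV^T$, where $V$ has few columns. The new problem is nonconvex, so one needs to recognize the factors that solve (SDP).

Burer and Monteiro gave sufficient conditions. Grippo, Palagi and Piccialli [5, Propositions 6 and 8] established conditions that are both necessary and sufficient. Their characterization is the theorem that we prove again here.

The substance of the theorem is that, at a solution, a certain explicit matrix $S$ is positive semidefinite. We know of two earlier routes to this fact.

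- **Duality.** One obtains an optimal dual solution from strong duality and identifies its slack with $S$ by complementarity. This is done in [5] and by Boumal, Voroninski and Bandeira [1, Proposition 2.10]. Journée, Bach, Absil and Sepulchre [7, Theorem 3] argue similarly from the KKT conditions of the convex problem.
- **Second order conditions.** One appends a zero column to $V$, verifies that the constraints are regular, and invokes the first and second order necessary conditions of constrained optimization. These are then tested on directions $(0\ \ w)$. The idea is due to [2, Proposition 4]; see also [7, Theorem 6] and [1, Propositions 2.4 and 3.1].

Each route rests on a general existence theorem for multipliers. We keep the direction $(0\ \ w)$ of Burer and Monteiro, but need no such theorem. The matrix $SVV^T$ has zero diagonal at *every* feasible $V$, stationary or not. Therefore, when the rows of $V$ are shortened to make room for a new column $w$, the cross term in the objective vanishes, and the objective changes by $w^TSw+O(\|w\|^4)$. This gives $S\succeq0$ at a solution. Stationarity and the existence of a dual solution follow as consequences.

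The report [5] also develops an exact merit function and a convergent algorithm. The copy available to us ends before that function is defined. We therefore prove exactness and convergence for a function specified below, without claiming that the function, threshold or algorithm is identical to that of [5]. The proof of the main theorem does not use this part.

Section 2 states the low rank problem, and Section 3 proves the main theorem. Sections 4 and 5 treat the penalty function and its minimization.

### 1.1 Notation and terminology

We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$. The Frobenius or Euclidean norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The vector of ones is $e$. The diagonal of a matrix $A$ is the vector $\operatorname{diag}(A)$, and $\operatorname{Diag}(a)$ is the diagonal matrix with diagonal $a$. The rows of $V$ are $v_1^T,\dots,v_n^T$, and $(V\ \ w)$ denotes $V$ with the column $w$ appended.

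## 2 SDP formulation and low rank problems

For $r\ge1$, let $\mathcal F_r$ be the set of real $n\times r$ matrices whose rows have unit norm. The low rank problem is

$$
\min\ q(V):=\langle V,QV\rangle\qquad\text{s.t.}\quad V\in\mathcal F_r. \tag{NLP$_r$}
$$

As in [5], we say that $V\in\mathcal F_r$ *solves* (SDP) if $VV^T$ is optimal for (SDP). The feasible matrices of (SDP) are the Gram matrices of $n$ unit vectors. Hence $V$ solves (SDP) if and only if

$$
q(V)\le q(W)\qquad\text{for all } p\ge1 \text{ and all } W\in\mathcal F_p. \tag{1}
$$

In particular, such a $V$ is a global minimizer of (NLP$_r$).

## 3 Optimality conditions

We first define the terms that appear in the theorem.

**Definition 1** *A point $V\in\mathcal F_r$ is* stationary *for* (NLP$_r$) *if $(Q+\operatorname{Diag}(\lambda))V=0$ for some multiplier $\lambda\in\mathbb R^n$. It satisfies the* second order conditions *if, in addition,*

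$$
\langle Z,(Q+\operatorname{Diag}(\lambda))Z\rangle\ge0\quad\text{for all } Z\in\mathbb R^{n\times r}\text{ with }\operatorname{diag}(ZV^T)=0 .
$$

For any $V$, stationary or not, we use the familiar multiplier formula [5, (12)] as a definition:

$$
\lambda(V)=-\operatorname{diag}(QVV^T),\qquad S(V)=Q+\operatorname{Diag}(\lambda(V)). \tag{2}
$$

The next proposition contains all the computation that we need.

**Proposition 1** *Let $V\in\mathcal F_r$ and $S=S(V)$. For every $p$ and every $W\in\mathcal F_p$,*

$$
q(W)-q(V)=\langle W,SW\rangle. \tag{3}
$$

*Moreover, for $w\in\mathbb R^n$ with $\|w\|\le1$, the matrix $V_w\in\mathcal F_{r+1}$ with rows $\big(\sqrt{1-w_i^2}\;v_i^T,\ w_i\big)$ satisfies*

$$
q(V_w)-q(V)\le w^TSw+\|S\|_2\|w\|^4. \tag{4}
$$

**Proof.** By (2) and feasibility, $\operatorname{diag}(SVV^T)=0$. Thus

$$
\langle DV,SV\rangle=0\qquad\text{for every diagonal } D. \tag{5}
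$$

We have $\langle W,SW\rangle=q(W)+e^T\lambda(V)$, and this vanishes for $W=V$ by (5). This proves (3).

Now write $V_w=(V-DV\ \ w)$, where $D=\operatorname{Diag}(d)$ and $d_i=1-\sqrt{1-w_i^2}\in[0,w_i^2]$. By (3) and (5),

$$
q(V_w)-q(V)=w^TSw+\langle V-DV,\,S(V-DV)\rangle=w^TSw+\langle DV,SDV\rangle .
$$

Since $\|DV\|^2=\sum_i d_i^2\le\|w\|^4$, we get (4). □

We can now prove the main theorem.

**Proposition 2 (Global optimality conditions)** *Let $Q$ be symmetric, $r\ge1$ and $V\in\mathcal F_r$. The following are equivalent.*

- (a) *$V$ is a global minimizer of* (NLP$_r$) *that solves* (SDP).
- (b) *$(V\ \ 0)$ is a local minimizer of* (NLP$_{r+1}$).
- (c) *$S(V)\succeq0$.*
- (d) *There is $\lambda\in\mathbb R^n$ with $(Q+\operatorname{Diag}(\lambda))V=0$ and $Q+\operatorname{Diag}(\lambda)\succeq0$.*
- (e) *$V$ is stationary for* (NLP$_r$)*, and $(V\ \ 0)$ is stationary for* (NLP$_{r+1}$) *and satisfies the second order conditions.*

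**Proof.** Put $S=S(V)$.

(a) ⇒ (b). This follows from (1), since a zero column does not change $q$.

(b) ⇒ (c). Fix a unit vector $w$. As $t\to0$ we have $V_{tw}\to(V\ \ 0)$, so (4) gives $0\le t^2\,w^TSw+t^4\|S\|_2$ for all small $t$. Hence $w^TSw\ge0$.

(c) ⇒ (a). Identity (3) gives (1).

(c) ⇒ (d). By (5), $\|S^{1/2}V\|^2=\langle V,SV\rangle=0$. So $SV=0$, and we take $\lambda=\lambda(V)$.

(d) ⇒ (e). The same $\lambda$ is a multiplier for $V$ and for $(V\ \ 0)$, and the inequality in Definition 1 holds for every $Z$.

(e) ⇒ (c). Let $\lambda$ be the multiplier of $(V\ \ 0)$. Taking the diagonal of $(Q+\operatorname{Diag}(\lambda))VV^T=0$ shows that $\lambda=\lambda(V)$. For any $w\in\mathbb R^n$, the matrix $Z=(0\ \ w)$ satisfies $Z(V\ \ 0)^T=0$. Therefore $w^TSw=\langle Z,SZ\rangle\ge0$. □

The equivalences (a) ⇔ (d) and (a) ⇔ (e) are Propositions 6 and 8 of [5]. The restriction $r<n$ in the latter is not needed. The implication (b) ⇒ (a) is the criterion of Burer and Monteiro, quoted there as Proposition 7.

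The primal-dual form [5, Proposition 5] also follows. If $V$ solves (SDP), then $y=\lambda(V)$ satisfies $Q+\operatorname{Diag}(y)\succeq0$ and $-e^Ty=q(V)$. Conversely, any such $y$ gives $q(W)-q(V)=\langle W,(Q+\operatorname{Diag}(y))W\rangle\ge0$ for all feasible $W$, which is (1).

Proposition 1 also measures the failure of optimality. Suppose that $V\in\mathcal F_r$ and that $S=S(V)$ has least eigenvalue $-\sigma<0$. Let $w$ be a corresponding eigenvector with $\|w\|^2=\sigma/(2\|S\|_2)\le\frac12$, and let $z^*_{\rm SDP}$ be the optimal value of (SDP). Then (4) and (3) give

$$
\frac{\sigma^2}{4\|S\|_2}\ \le\ q(V)-q(V_w)\ \le\ q(V)-z^*_{\rm SDP}\ \le\ n\sigma . \tag{6}
$$

The last inequality is the classical eigenvalue bound; see [5, Proposition 9].

## 4 An exact penalty function

For $V\in\mathbb R^{n\times r}$, let $c_i=\|v_i\|^2-1$, and let $\rho=\max_i\sum_j|q_{ij}|$. For a weight $\beta>0$, define

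$$
P(V)=q(V)+\lambda(V)^Tc+\beta\|c\|^2=\sum_{i,j}q_{ij}\,v_i^Tv_j\Big(1-\frac{c_i+c_j}{2}\Big)+\beta\|c\|^2 . \tag{7}
$$

Note that $P=q$ on $\mathcal F_r$.

Inserting a multiplier function into the augmented Lagrangian is Fletcher's idea [3]. To our recollection it is also the construction used in [5], and we claim no novelty for (7). Related penalties for orthogonality constraints are studied in [6, 8]. As in [6], we compare a point with its projection on the feasible set.

**Proposition 3** *Write $v_i=a_iu_i$, with $a_i=\|v_i\|$ and $U\in\mathcal F_r$. Then*

$$
P(V)\ge q(U)+(\beta-3\rho)\|c\|^2. \tag{8}
$$

**Proof.** Substitution in (7) gives $P(V)=q(U)+\beta\|c\|^2-\sum_{i,j}q_{ij}\,u_i^Tu_j\,\psi_{ij}$, where

$$
\psi_{ij}=(a_ia_j-1)^2+\tfrac12a_ia_j(a_i-a_j)^2\ge0 .
$$

The number $a_ia_j-1$ lies between $c_i$ and $c_j$. Since $4a_ia_j\le(a_i+a_j)^2$, the second term is at most $(c_i-c_j)^2/8$. Hence $\psi_{ij}\le\frac54(c_i^2+c_j^2)$, and $\sum_{i,j}|q_{ij}|\psi_{ij}\le3\rho\|c\|^2$. □

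**Proposition 4 (Exactness)** *Let $\beta>(8n+3)\rho$ and $\mathcal L=\{V:P(V)\le n\rho\}$. Then:*

- (i) *$\mathcal L$ is compact and contains $\mathcal F_r$;*
- (ii) *a point $V\in\mathcal L$ satisfies $\nabla P(V)=0$ if and only if it is stationary for* (NLP$_r$);
- (iii) *the local (respectively, global) minimizers of $P$ on $\mathbb R^{n\times r}$ are exactly those of* (NLP$_r$).

**Proof.** (i) On $\mathcal F_r$ we have $|q|\le n\rho$, so $\mathcal F_r\subseteq\mathcal L$. On $\mathcal L$, inequality (8) gives $(\beta-3\rho)\|c\|^2\le2n\rho$, hence $\|c\|<\frac12$. Thus the closed set $\mathcal L$ is bounded.

(ii) Differentiating (7), we find

$$
\nabla_{v_i}P=\sum_jq_{ij}(2-c_i-c_j)v_j+2\big(\lambda_i(V)+2\beta c_i\big)v_i .
$$

On $\mathcal F_r$ this reads $\nabla P=2S(V)V$. This settles the feasible case, because $\lambda(V)$ is the only possible multiplier.

Suppose now that $\nabla P(V)=0$ and $c\ne0$. Choose $i$ with $|c_i|$ largest, and put $m=\max_j\|v_j\|$. From

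$$
0=v_i^T\nabla_{v_i}P=4\beta c_i\|v_i\|^2-\sum_jq_{ij}\,v_i^Tv_j\,(3c_i+c_j)
$$

we get $\beta\|v_i\|^2\le\rho m\|v_i\|$, so $\|v_i\|\le m/11$. This excludes $c_i>0$, which would give $\|v_i\|=m>1$. Therefore $-1\le c_i<0$, and by the choice of $i$,

$$
m\le\sqrt2,\qquad\|v_i\|<\tfrac17 . \tag{9}
$$

In particular $|c_i|>\frac12$, so $V\notin\mathcal L$.

(iii) Normalizing the rows is continuous near $\mathcal F_r$. By (8), every local or global minimizer of (NLP$_r$) is therefore one of $P$.

For the converse, it suffices to show that a local minimizer $V$ of $P$ is feasible. If it is not, then (9) holds. Replace $v_i$ by $su_i$, with $s\in\mathbb R$, and keep the other rows fixed. Up to an affine function of $s$, the value of $P$ is

$$
(\beta-q_{ii})(s^2-1)^2-bs^3,\qquad b=\sum_{j\ne i}q_{ij}\,u_i^Tv_j,\quad |b|\le\sqrt2\,\rho .
$$

At $s=\|v_i\|<\frac17$, its second derivative is

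$$
(\beta-q_{ii})(12s^2-4)-6bs\le-3(\beta-\rho)+2\rho<0,
$$

which contradicts local minimality. □

## 5 A globally convergent algorithm

Stationary points of (NLP$_r$) can now be computed by the usual gradient method with backtracking, with $\beta$ held fixed. Start from any $V^0\in\mathcal F_r$ and set $V^{k+1}=V^k-t_k\nabla P(V^k)$, where $t_k$ is the first $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$
P\big(V^k-t\nabla P(V^k)\big)\le P(V^k)-\tfrac t2\|\nabla P(V^k)\|^2 . \tag{10}
$$

**Proposition 5** *If $\beta>(8n+3)\rho$, the sequence $\{V^k\}$ is well defined and bounded, and each of its accumulation points is stationary for* (NLP$_r$).

**Proof.** The points $V-t\nabla P(V)$ with $V\in\mathcal L$ and $0\le t\le1$ lie in a fixed ball. On this ball $\nabla P$ has a Lipschitz constant $M\ge1$. If $V^k\in\mathcal L$, then (10) holds for $0<t\le1/M$, so $t_k\ge1/(2M)$ and $V^{k+1}\in\mathcal L$. Thus the sequence stays in the compact set $\mathcal L$. Summing (10) shows that $\nabla P(V^k)\to0$, and Proposition 4(ii) applies. □

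An accumulation point $V$ need not solve (SDP), and condition (c) of Proposition 2 decides whether it does. If it does not, one can add a column along an eigenvector of $S(V)$, as in [7]. The point $V_w$ of (6) does so in closed form and has a strictly smaller objective value.
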